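# Cache-Aided Private Information Retrieval with Partially Known Per-Message Linear Prefetching and Collusion: Optimal Corner Points and the Exact Linear Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user retrieves one of $K$ messages from $N$ replicated databases, after prefetching a fraction $r$ of the library from the same databases. Each database knows the part of the cache that it supplied. The cache may hold any linear functions of individual messages, and retrieval takes one round of queries that do not depend on message values. The databases may collude according to any pattern whose fractional covering number $\rho$ exceeds one. We show that the corner points found by Wei, Banawan and Ulukus, with $N$ replaced by $\rho$, are achievable and exactly optimal, even against nonlinear answers. For linear answers, the polygon through these points is the exact tradeoff for every $r$. For nonlinear answers and a fixed pattern, it is within $O(K^{-2})$ of the tradeoff. In the original model, with uncoded prefetching and no collusion, all $K-1$ known schemes are therefore optimal, and the asymptotic gap of $5/32$ disappears. Finally, when any $T$ databases may collude, $2\le T<N$, coding in the cache becomes necessary. Linear prefetching attains download cost $1-r$ for all $r\ge T/N$, while uncoded prefetching attains it for no $r<1$.

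## I. Introduction

A user who fills its cache during quiet hours can later use the cached data to hide its request. How much this helps depends on what the databases know about the cache. If the same databases serve both phases, each of them knows one part of it, and a coalition knows several parts.

Private information retrieval (PIR) was introduced in [1]. Without a cache, the optimal normalized download cost is $1+1/N+\dots+1/N^{K-1}$ [2]. If any $T$ databases may collude, $N$ is replaced by $N/T$ [3]. For the general collusion patterns of [4], it is replaced by the fractional covering number of the pattern [5].

Tandon [6] showed that a publicly known cache only multiplies the cost of [2] by $1-r$. Wei, Banawan and Ulukus obtained larger savings from an uncoded cache that is unknown [7] or partially known [8]. Coded unknown caches were considered in [9].

The closest work is [8], which treats non-colluding databases. It gives $K-1$ schemes and a converse. These agree for $K\le3$, and for very small or large $r$. For $K\ge5$, the converse certifies only three of the schemes, and the gap between the bounds approaches $5/32$ in the worst case. It was left open which bound is loose.

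We show that the loose bound is the converse. We do so in a model that also allows collusion, linear coding within each message, and any distribution of the cache over messages and databases. One case is not settled exactly. For nonlinear answers and $r$ strictly between two corner points, our bounds can differ, by $O(K^{-2})$.

The converse of [8] follows one conditional entropy as messages are revealed, and allows each cached bit to cancel one bit of interference. In the schemes, however, cancelling one interference symbol takes $s$ cached symbols. We therefore follow a whole curve, which records the best balance between the side information spent and the answer entropy left over. This curve is an instance of parametric submodular minimization [10], [11]. For linear answers we use instead the ranks that define controllability indices in linear systems theory [12]. The main step is an induction on these curves in which every inequality is tight for the schemes.

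## II. System Model

There are $K\ge2$ messages, and $W=(W_1,\dots,W_K)$ is uniform on $(\mathbb F_2^L)^K$. Each of the $N$ databases stores $W$.

In the *prefetching phase*, the user sends random binary matrices $\mathbb H_n=(C_{n,1},\dots,C_{n,K})$ to database $n$. It stores the reply $Z_n=(C_{n,1}W_1,\dots,C_{n,K}W_K)$. The joint law of $\mathbb H=(\mathbb H_1,\dots,\mathbb H_N)$ is arbitrary, subject to

$$\mathbb E\sum_{n,k}\operatorname{rank}C_{n,k}\le KrL. \tag{1}$$

The prefetching is *uncoded* if each $C_{n,k}$ selects bits of $W_k$ and no bit is taken from two databases. The placement of [8] is of this kind, and so is the caching of entire messages.

In the *retrieval phase*, the user wants $W_\theta$, where $\theta$ is independent of $\mathbb H$. It sends a query $Q_n$ to each database, and $(\theta,\mathbb H,Q_{1:N})$ is independent of $W$. The answer $A_n$ is an arbitrary function of $(Q_n,W)$. The answers are *linear* if they are $\mathbb F_2$-linear in $W$ for every query. This includes all schemes that are linear over a field $\mathbb F_{2^b}$.

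A *collusion pattern* $\mathcal P$ is a family of subsets of $[N]$ that is closed under taking subsets, contains all singletons, and does not contain $[N]$. Privacy and reliability require

$$\text{the law of }(Q_{\mathcal T},\mathbb H_{\mathcal T})\text{ does not depend on }\theta,\quad\text{for every }\mathcal T\in\mathcal P, \tag{2}$$

$$H(W_\theta\mid Z_{1:N},\mathbb H,Q_{1:N},A_{1:N})\le\epsilon L,\quad\text{for every }\theta. \tag{3}$$

The download cost is $D=\sum_nH(A_n\mid Q_n)$. Let $D^*(r)$ be the smallest limit of $D/L$ over sequences of schemes with $\epsilon\to0$. We write $D^*_{\rm lin}(r)$ when the answers must be linear, and $D^*_{\rm unc}(r)$ when the prefetching must be uncoded. Our schemes have answers of fixed length, so the results also hold for the cost $\sum_nH(A_n)$ used in [8].

The *fractional covering number* of $\mathcal P$ is

$$\rho=\min\Big\{\sum_{\mathcal T\in\mathcal P}x_{\mathcal T}:x\ge0,\ \sum_{\mathcal T\ni n}x_{\mathcal T}=1\ \ \forall n\Big\}=\max\Big\{\sum_ny_n:y\ge0,\ \sum_{n\in\mathcal T}y_n\le1\ \ \forall\mathcal T\in\mathcal P\Big\}. \tag{4}$$

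The two values agree by linear programming duality. The covering constraints can be taken as equalities because $\mathcal P$ is closed under subsets. We fix rational optimizers $x,y$ and put $\nu=\rho-1>0$. Without collusion, $\rho=N$. Under *$T$-collusion*, where $\mathcal P$ consists of all sets of size at most $T$, we have $\rho=N/T$.

## III. Main Results

For $s=0,\dots,K-1$, define

$$c_s=\binom{K-2}{s-1},\qquad u_s=\sum_{j=s+1}^K\binom{K-1}{j-1}\nu^{j-s-1},\qquad d_s=\sum_{j=s+1}^K\binom Kj\nu^{j-s-1},$$

where $c_0=0$, and let

$$r_s=\frac{c_s}{c_s+\nu u_s},\qquad \bar D(r_s)=\frac{\nu d_s}{c_s+\nu u_s}. \tag{5}$$

Then $0=r_0<r_1<\dots<r_{K-1}=1/\rho$. Extend $\bar D$ linearly between these points, and set $\bar D(r)=1-r$ for $r\ge1/\rho$.

**Theorem 1 (Outer bound).** *For every $K$, $\mathcal P$ and $r$, we have $D^*(r)\le D^*_{\rm lin}(r)\le\bar D(r)$.*

The scheme is given in Section IV.

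**Theorem 2 (Inner bound).** *In the model of Section II, the following hold for every $K$ and $\mathcal P$.*

*(a) For arbitrary answers, $D^*(r_s)=\bar D(r_s)$ for every $s$. Also, $D^*(r)=\bar D(r)$ for $r\le r_1$ and for $r\ge1/\rho$.*

*(b) For linear answers, $D^*_{\rm lin}(r)=\bar D(r)$ for every $r\in[0,1]$.*

*(c) For arbitrary answers, $2\le t\le K-1$ and $r_{t-1}\le r\le r_t$,*

$$D^*(r)\ge\Big(1-\frac1{(2t-1)^2}\Big)\bar D(r).$$

Theorem 2 is proved in Section V.

**Corollary 1 (Many messages).** *For a fixed pattern, $\sup_r[\bar D(r)-D^*(r)]=O(K^{-2})$, and*

$$\lim_{K\to\infty}D^*(r)=\max\Big\{\frac{\rho}{\rho-1}(1-r)^2,\ 1-r\Big\}.$$

The proof is in Section VII.

**Corollary 2 (Uncoded prefetching without collusion).** *Without collusion, Theorem 2(a), Theorem 2(c) and Corollary 1 also hold for $D^*_{\rm unc}$. In particular, each of the $K-1$ schemes of [8] is optimal.*

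**Proof:** By [8, Theorem 1], the points (5) with $\nu=N-1$ and $s\ge1$ are achievable with uncoded prefetching. The point $s=0$ is achieved in [2]. Memory-sharing then gives $D^*\le D^*_{\rm unc}\le\bar D$. ∎

Corollary 2 fails once every pair of databases may collude.

**Theorem 3 (Uncoded prefetching with collusion).** *Under $T$-collusion with $2\le T<N$, and for arbitrary answers,*

$$D^*_{\rm unc}(r)\ge1-r+\Big(\frac{(T-1)(1-r)}{2N}\Big)^2.$$

*Hence $D^*_{\rm unc}(r)>D^*(r)=1-r$ for $T/N\le r<1$.*

Theorem 3 is proved in Section VIII.

## IV. Achievable Scheme

We combine the truncated sum structure of [8], the MDS-coded queries of [3], and the load distribution of [5]. We work over a sufficiently large field $\mathbb F_{2^b}$. The user draws independent, uniform invertible matrices $G_1,\dots,G_K$. We call the entries of $G_kW_k$ the *coordinates* of message $k$.

### A. Motivating Example: $K=3$, $N=3$, $T=2$, $r=2/3$

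The three messages have coordinates $a_i$, $b_i$ and $c_i$, for $i=1,\dots,9$. The user caches the first six coordinates of each message, taking two from each database. Let $\Gamma$ be a $3\times6$ Cauchy matrix. To retrieve the first message, the user asks database $n$ for

$$a_{6+n}+\sum_{i=1}^6\Gamma_{ni}b_i+\sum_{i=1}^6\Gamma_{ni}c_i .$$

The cache cancels both sums, so the cost is $1/3=1-r$.

Two databases together see four cached linear forms and two queried linear forms of each message. These six forms are independent, because every square submatrix of $\Gamma$ is invertible. Hence the view is the same for every desired message.

### B. Achievable Scheme for the Caching Ratio $r_s$

For $S\subseteq[K]$, put

$$w_S=\nu^{|S|-s-1}\ \text{ if }|S|\ge s+1,\qquad w_S=0\ \text{ otherwise}. \tag{6}$$

Then $\sum_Sw_S=d_s$, and $\sum_{S\ni k}w_S=u_s$ for each $k$. Choose an integer $M$ that makes all counts below integers.

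*Prefetching.* Each message has $M\rho u_s$ uncached coordinates and $M\rho c_s/\nu$ cached ones. Database $n$ supplies $My_nc_s/\nu$ of the cached coordinates.

*Retrieval.* Database $n$ returns $My_nw_S$ sums of type $S$, for each $S$. A sum of type $S$ has one term from each message in $S$. The terms are chosen as follows.

1. The $M\rho u_s$ terms from message $\theta$ are its uncached coordinates, each used once.
2. Let $\theta\notin S$ and $|S|\ge s+1$. The types $S$ and $S\cup\{\theta\}$ have $M\rho^2w_S$ sums in total. For each $k\in S$, their terms from message $k$ form an MDS codeword that encodes $M\rho w_S$ fresh uncached coordinates. All $k\in S$ use the same generator matrix. There are enough coordinates, since $\sum_{S\ni k}w_S=u_s$.
3. For each $k\ne\theta$, there remain $M\rho c_s$ terms, in the types with $\theta\in S$ and $|S|=s+1$. These terms are obtained by applying a Cauchy matrix to the cached coordinates of message $k$.

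*Reliability.* In step 2, the sums of type $S$ fill an information set of the code. They therefore determine the interference in all sums of type $S\cup\{\theta\}$. The interference in step 3 is known from the cache.

*Privacy.* Fix $\mathcal T\in\mathcal P$, and recall that $\sum_{n\in\mathcal T}y_n\le1$. In step 2, the coalition sees at most $M(w_S+\nu w_S)=M\rho w_S$ entries of each codeword. In step 3, it sees at most $Mc_s$ rows of the Cauchy matrix, while at least $M(\rho-1)c_s/\nu=Mc_s$ cached coordinates came from outside $\mathcal T$.

So, for every message, the prefetched and queried forms seen by $\mathcal T$ are linearly independent. Because of $G_k$, they are a uniformly random list of independent forms. The lists for different messages are independent, and their arrangement into sums does not depend on $\theta$. This proves (2).

The message length is $M\rho(u_s+c_s/\nu)$ symbols and the download is $M\rho d_s$ symbols, which gives (5). Memory-sharing between these schemes and the trivial scheme for $r=1$ proves Theorem 1. ∎

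## V. Converse Proof

### A. Preliminaries

Call a subspace of $(\mathbb F_2^L)^K$ *split* if it has the form $X_1\oplus\dots\oplus X_K$. Sums and intersections of split subspaces are split. For a function $A$ of $W$, define

$$F(X)=H(A\mid W+X),$$

where $W+X$ is the coset of $X$ containing $W$. For $X\subseteq X'$,

$$F(X')-F(X)=I(A;W+X\mid W+X')\in[0,\ \dim X'-\dim X]. \tag{7}$$

The function $F$ is submodular:

$$F(X+X')+F(X\cap X')\le F(X)+F(X').$$

To see this, choose a basis adapted to both subspaces. The claim becomes $I(A;V_1\mid V_3)\le I(A;V_1\mid V_2,V_3)$ for independent $V_1,V_2,V_3$.

Write $G\succeq F$ if $G-F$ is nondecreasing. For a split $Y$ and $\tau\ge0$, let

$$\phi(F,Y;\tau)=\min_{X\subseteq Y\text{ split}}\{\dim Y-\dim X+\tau F(X)\}. \tag{8}$$

Thus each bit of side information costs one, and each remaining bit of answer entropy costs $\tau$. A sum of bits from $j$ different messages has value $\min\{j,\tau\}$.

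The next lemma is the standard monotonicity property of submodular minimization [11].

**Lemma 1 (Nested minimizers).** *If $F$ is submodular, then (8) has a largest minimizer $X(F,Y;\tau)$. If $G\succeq F$ and $Y'\subseteq Y$, every minimizer for $(G,Y';\tau)$ is contained in $X(F,Y;\tau)$. Moreover,*

$$\phi(F,Y;\tau)=\int_0^\tau F\big(X(F,Y;\sigma)\big)\,d\sigma. \tag{9}$$

**Proof:** Let $X$ minimize for $(F,Y)$, and let $X'$ minimize for $(G,Y')$. Then

$$\tau[F(X+X')-F(X)]\le\tau[G(X')-G(X\cap X')]\le\dim X'-\dim(X\cap X').$$

The right side equals $\dim(X+X')-\dim X$, so $X+X'$ also minimizes for $(F,Y)$. This proves the first two claims. Formula (9) holds because $\phi$ is a minimum of finitely many affine functions of $\tau$ and vanishes at $0$. ∎

Now fix a scheme. Relabel the messages by a uniformly random permutation, and independently draw a coalition $\mathcal T$ with probability $x_{\mathcal T}/\rho$. For fixed $(\mathbb H,Q_{1:N})$, we use the following notation.

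- $F$ and $G$ are the functions defined above for $A_{\mathcal T}$ and $A_{1:N}$, respectively. By (7), $G\succeq F$.
- $U_k=\bigcap_{n\in\mathcal T}\ker C_{n,k}$ and $B_k=\bigcap_{n\in[N]}\ker C_{n,k}$. Thus $B_k\subseteq U_k$.
- $U_{[m]}=U_1\oplus\dots\oplus U_m$, and $B_{[m]}$ is defined likewise.

Put

$$g=(1-r-\epsilon)L,\qquad c=\nu rL/\rho,\qquad d=D/\rho. \tag{10}$$

Each database lies in $\mathcal T$ with probability $1/\rho$. Also, $\dim U_k-\dim B_k\le\sum_{n\notin\mathcal T}\operatorname{rank}C_{n,k}$. Hence

$$\mathbb E[\dim U_k-\dim B_k]\le c,\qquad \mathbb EF(U_{[K]})\le d. \tag{11}$$

Fractional subadditivity of entropy [13] says that $H(A_{1:N})\le\sum_{\mathcal T}x_{\mathcal T}H(A_{\mathcal T})$, also under conditioning. So, for any $X$ that does not depend on $\mathcal T$,

$$G(X)\le\rho\,\mathbb E_{\mathcal T}F(X). \tag{12}$$

Finally, suppose that message $m$ is desired. Let $X\subseteq\bigoplus_{k\ne m}B_k$ be split, possibly depending on $(\mathbb H,Q_{1:N})$. The coset $W+B_m+X$ determines the cache. Together with $W_m$, it also determines $W+X$. By (7), (1) and (3),

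$$\mathbb E[G(B_m+X)-G(X)]\ge\mathbb E\dim B_m-\epsilon L\ge g. \tag{13}$$

In particular $D\ge g$, so $D^*(r)\ge1-r$.

### B. Five Inequalities

Let $\mu$ be either Lebesgue measure on $(0,\infty)$ or counting measure on the positive integers. In the second case, $\tau$ ranges over positive integers.

We will construct functions $\Phi_m$ and $H_m$, for $1\le m\le K$, that vanish for $\tau\le0$. We set $\Phi_0=0$ and write

$$P_m(\tau)=\int_{(0,\tau]}\Phi_m\,d\mu,\qquad P_m(\tau-)=\int_{(0,\tau)}\Phi_m\,d\mu.$$

These functions will satisfy the following inequalities, with an error term $\Delta\ge0$:

$$\rho H_m(\tau)\ge\tau g+\Phi_{m-1}(\tau)-(m-1)c, \tag{I1}$$

$$\Phi_m(\tau)\ge\Phi_{m-1}(\tau-1)+H_m(\tau)-H_m(\tau-1), \tag{I2}$$

$$mH_m(\tau)\le P_m(\tau)+P_m(\tau-)+(m-\tau)\Phi_m(\tau)+\Delta, \tag{I3}$$

$$\Phi_m(\tau)\ge mg/\rho\quad\text{for }\tau\ge m, \tag{I4}$$

$$\Phi_K(\tau)\le\tau d. \tag{I5}$$

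**Lemma 2 (Arbitrary answers).** *For every scheme, such functions exist for Lebesgue measure with $\Delta=0$. They also exist for counting measure with $\Delta=d/4$, and no error term is needed at $\tau=1$.*

**Proof:** Define

$$\Phi_m(\tau)=\mathbb E\,\phi(F,U_{[m]};\tau),\qquad h_m(\tau)=\mathbb EF\big(U_m+X(F,U_{[m-1]};\tau)\big),\qquad H_m(\tau)=\int_0^\tau h_m .$$

The quantities inside the expectations depend only on the relabeling and on the view of $\mathcal T$. By (2), they may be evaluated under any desired index.

*Proof of (I1).* Let message $m$ be desired, and let $X=X(G,B_{[m-1]};\tau)$. By Lemma 1, $X\subseteq X(F,U_{[m-1]};\tau)$ for every $\mathcal T$. Thus (13) and (12) give

$$g+\mathbb EG(X)\le\mathbb EG(B_m+X)\le\rho\,h_m(\tau). \tag{14}$$

Integrate this over $\tau$ using (9). Since $G\ge F$, the definition (8) gives

$$\phi(G,B_{[m-1]};\tau)\ge\phi(F,U_{[m-1]};\tau)-(\dim U_{[m-1]}-\dim B_{[m-1]}).$$

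Inequality (I1) now follows from (11).

*Proof of (I2).* For $\tau\le1$, (7) shows that $\phi(F,U_{[m]};\tau)=\tau F(U_{[m]})$, which suffices. For $\tau\ge1$, put $Y=U_{[m-1]}$. For $0\le\omega\le1$, define

$$\psi(\omega)=\min_{X\subseteq Y,\ V\subseteq U_m}\big\{\dim Y-\dim X+\omega(\dim U_m-\dim V)+(\tau-1+\omega)F(X+V)\big\},$$

where $X$ is split. Then $\psi(0)=\phi(F,Y;\tau-1)$ and $\psi(1)=\phi(F,U_{[m]};\tau)$.

At a point where $\psi$ is differentiable, choose a minimizing $V$ and the largest minimizing $X$ for that $V$. Submodularity gives $F\succeq F(\cdot+V)$, so $X\supseteq X(F,Y;\tau-1+\omega)$ by Lemma 1. By (7),

$$\psi'(\omega)=\dim U_m-\dim V+F(X+V)\ge F\big(U_m+X(F,Y;\tau-1+\omega)\big).$$

Integrating over $\omega$ and taking expectations proves (I2).

*Proof of (I3).* Let $X=X(F,U_{[m]};\tau)$. For $k\le m$, let $X^{(k)}$ be the largest minimizer when $U_k$ is omitted from $U_{[m]}$. Lemma 1 gives $X^{(k)}\subseteq X$. By (7),

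$$\sum_{k=1}^mF(U_k+X^{(k)})\le mF(X)+\dim U_{[m]}-\dim X=\phi(F,U_{[m]};\tau)+(m-\tau)F(X).$$

Each term on the left has mean $h_m(\tau)$, because of the random relabeling. Hence $mh_m\le\Phi_m+(m-\tau)\Phi_m'$ almost everywhere. Integration by parts gives

$$mH_m(\tau)\le2\int_0^\tau\Phi_m(\sigma)\,d\sigma+(m-\tau)\Phi_m(\tau).$$

This is (I3) for Lebesgue measure.

For counting measure, $P_m(\tau)+P_m(\tau-)$ is twice the trapezoidal approximation of the integral. On a unit interval, the integral of a concave function exceeds its trapezoid by at most one eighth of the drop in slope. The slopes of $\Phi_m$ lie in $[0,d]$, so the total error is at most $2\cdot d/8$. There is no error at $\tau=1$, since $\Phi_m$ is linear on $[0,1]$.

*Proof of (I4) and (I5).* By (14), $h_m\ge g/\rho$. Thus (I4) follows from (I2) by induction on $m$. Inequality (I5) follows from (11). ∎

**Lemma 3 (Linear answers).** *If the answers are linear, such functions exist for counting measure with $\Delta=0$.*

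**Proof:** Extend scalars to a field that contains distinct elements $z_1,\dots,z_K$. Let $\Lambda$ be the operator that multiplies the $k$th message by $z_k$. Let $A$ be the matrix of the coalition's answers, so that $F(X)=\dim AX$.

Ranks are defined on all subspaces over the larger field, split or not, and (12) holds for them. Inequality (13) holds for every subspace $X\subseteq B_{[m-1]}$, because the increment of $G$ is smallest at $X=B_{[m-1]}$.

For a split $Y$, let $R_i(Y)$ be the rank of the map

$$v\mapsto(Av,\ A\Lambda v,\ \dots,\ A\Lambda^{i-1}v)$$

on $Y$. For $Y\subseteq U_{[m-1]}$, let

$$X_i(Y)=\{v\in Y:\ Ap(\Lambda)v=0\text{ whenever }\deg p<i\text{ and }p(z_m)=0\}.$$

Define

$$\Phi_m(i)=\mathbb ER_i(U_{[m]}),\qquad h_m(i)=\mathbb EF\big(U_m+X_i(U_{[m-1]})\big),\qquad H_m(\tau)=\sum_{i=1}^\tau h_m(i).$$

The operator $\Lambda-z_m$ is invertible on $Y$ and vanishes on $U_m$. So the constraints defining $X_i(Y)$ have rank $R_{i-1}(Y)$, both on $Y$ and on $Y+U_m$. Adding the constant polynomial gives

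$$F(X_i(Y))=R_i(Y)-R_{i-1}(Y),\qquad F(U_m+X_i(Y))=R_i(Y+U_m)-R_{i-1}(Y). \tag{15}$$

The second identity gives (I2), with equality.

Now form the same subspace from all $N$ answers and $Y=B_{[m-1]}$, and call it $X$. It lies in $X_i(U_{[m-1]})$ for every coalition, so (14) holds with $\tau=i$. Sum over $i\le\tau$, using the first identity in (15) for all $N$ answers. Passing to the coalition's answers cannot increase a rank. Enlarging $B_{[m-1]}$ to $U_{[m-1]}$ increases it by at most the added dimension. This proves (I1). Inequalities (I4) and (I5) follow as before.

For (I3), write $R_j=R_j(U_{[m]})$, and let $R_j^{(k)}$ be the same rank with $U_k$ omitted. Let $\mathcal R_j\subseteq U_{[m]}^*$ be the row space that defines $R_j$, and put

$$\mathcal V=\bigoplus_{k\le m}(\mathcal R_j\cap U_k^*).$$

This space has dimension $\sum_k(R_j-R_j^{(k)})$ and is invariant under $\Lambda$.

Modulo $\mathcal V$, the operator $\Lambda$ maps each quotient $\mathcal R_l/\mathcal R_{l-1}$ onto the next one. The dimensions of these quotients are therefore nonincreasing in $l$. Since $\mathcal V\subseteq\mathcal R_j$, we obtain

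$$R_j-\dim\mathcal V\ge j(R_{j+1}-R_j).$$

Taking $j=i-1$ and using (15),

$$mh_m(i)=\mathbb E\sum_{k\le m}\big(R_i-R_{i-1}^{(k)}\big)\le(m-i+1)\Phi_m(i)-(m-i)\Phi_m(i-1).$$

Summing over $i\le\tau$ gives (I3) with $\Delta=0$. ∎

### C. The Induction

**Lemma 4 (Induction lemma).** *Let $1\le t\le K$, with $t\ge2$ if $\mu$ is Lebesgue measure. There are constants $\alpha,\beta,b>0$ and $\gamma\ge0$, depending only on $(K,\rho,t,\mu)$, such that (I1)–(I5) for $\tau\le t$ imply*

$$\beta d+\gamma c+b\Delta/2\ge\alpha g. \tag{16}$$

*They satisfy $\beta d_s+\gamma c_s=\alpha\rho u_s$ for $s=t-1$. For counting measure, this identity also holds for $s=t$ when $t<K$, and $\beta\ge b\,t(t-1)/2$.*

**Proof:** Integrating (I2) over $(0,j]$, for an integer $j\le t$, gives

$$P_m(j)\ge P_{m-1}(j-1)+\int_{(j-1,j]}H_m\,d\mu. \tag{17}$$

*Step 1: the first $t$ messages.* Apply (17) with $j=m=1,\dots,t$, and then use (I1) and (I4). This gives

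$$P_t(t)\ge\frac1\rho\sum_{m=1}^t\int_{(m-1,m]}\big[\tau g+(m-1)(g/\rho-c)\big]\,d\mu(\tau). \tag{18}$$

*Step 2: the weights.* Let $\Omega=(t-1,t]$, so that $\mu(\Omega)=1$. Start with $b_t=1$ and $a_t(\tau)=1$ on $\Omega$. For $m>t$, define

$$e_m(\tau)=\rho a_{m-1}(\tau)-b_{m-1},\qquad E_m=\int_\Omega e_m\,d\mu,\qquad b_m=b_{m-1}+\frac{2E_m}m,$$

$$a_m(\tau)=b_{m-1}+\Big(1-\frac\tau m\Big)e_m(\tau)+\frac1m\Big(\int_{[\tau,t]}e_m\,d\mu+\int_{(\tau,t]}e_m\,d\mu\Big).$$

We claim that

$$e_m\ge0\qquad\text{and}\qquad 2E_m\le m\nu b_{m-1}. \tag{19}$$

Both hold for $m=t+1$, where $e_m=\nu$. Suppose that they hold for $m$. Then $b_m\le\rho b_{m-1}\le\rho a_m(\tau)$, so $e_{m+1}\ge0$.

Put $\lambda(\tau)=\mu((t-1,\tau])+\mu((t-1,\tau))$. This equals $1$ for counting measure and $2(\tau-t+1)$ for Lebesgue measure. In both cases $\lambda(\tau)\le\tau$, by the assumption on $t$. By Fubini's theorem,

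$$\int_\Omega a_m\,d\mu=b_{m-1}+\int_\Omega\Big(1-\frac{\tau-\lambda(\tau)}m\Big)e_m\,d\mu\le b_{m-1}+E_m .$$

Thus $E_{m+1}\le\nu b_{m-1}+(\rho-2/m)E_m$. It follows that

$$(m+1)\nu b_m-2E_{m+1}\ge(m-1)\nu b_{m-1}-\frac{2E_m}m(m-1-\rho)\ge0.$$

This proves (19).

*Step 3: the remaining messages.* Let

$$J_m=b_mP_m(t-1)+\int_\Omega a_m\Phi_m\,d\mu,$$

so that $J_t=P_t(t)$. For $m>t$, the definitions and Fubini's theorem give

$$J_m=b_{m-1}P_m(t)+\frac1m\int_\Omega e_m(\tau)\big[P_m(\tau)+P_m(\tau-)+(m-\tau)\Phi_m(\tau)\big]\,d\mu.$$

Apply (17) to the first term. Apply (I3) to the second, which is allowed because $e_m\ge0$. The total weight on $H_m$ is then $b_{m-1}+e_m=\rho a_{m-1}$. Hence (I1) yields

$$J_m\ge J_{m-1}+\int_\Omega a_{m-1}(\tau)\big[\tau g-(m-1)c\big]\,d\mu-\frac{b_m-b_{m-1}}2\,\Delta. \tag{20}$$

By (I5), $J_K\le\beta d$, where

$$\beta=b_K\int_{(0,t-1]}\tau\,d\mu+\int_\Omega\tau a_K\,d\mu.$$

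Adding (18) and the inequalities (20) proves (16) with $b=b_K$. The formula for $\beta$ gives its stated lower bound.

*Step 4: tightness.* It suffices to find functions for which every inequality used above is an equality, with $(g,c,d,\Delta)=(\rho u_s,c_s,d_s,0)$. Take the weights (6), put $l_m=|S\cap[m]|$, and define for $\tau>0$

$$\Phi_m(\tau)=\sum_Sw_S\min\{l_m,\tau\},\qquad H_m(\tau)=\tau u_s+\sum_{S\not\ni m}w_S\min\{l_m,\tau\}.$$

We check the five inequalities.

- (I2) is an equality term by term, since $u_s=\sum_{S\ni m}w_S$.
- By symmetry among the messages, both sides of (I3) equal $\sum_Sw_S[l_m\tau+(m-l_m)\min\{l_m,\tau\}]$.
- (I4) is an equality, because $\sum_Sw_Sl_m=mu_s$.
- (I5) is an equality for $\tau\le s+1$.

For (I1), we have

$$\rho H_m(\tau)-\tau g-\Phi_{m-1}(\tau)=\nu\sum_{S\not\ni m}w_S\min\{l_{m-1},\tau\}-\sum_{S\ni m}w_S\min\{l_{m-1},\tau\}.$$

Each nonzero term $S$ in the first sum cancels the term $S\cup\{m\}$ in the second. Only the sets with $m\in S$ and $|S|=s+1$ remain. Their total is $-(m-1)c_s$ whenever $\tau\ge\min\{s,m-1\}$.

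Step 1 uses (I1) only for $\tau>m-1$. Step 3 uses (I1) only on $\Omega$, and it uses (I5) only for $\tau\le t$. All the conditions are therefore met for $s=t-1$. For counting measure they are also met for $s=t$. ∎

### D. Proof of Theorem 2

Substitute (10) into (16), divide by $L$, and let $\epsilon\to0$. When $\Delta=0$, this gives an affine lower bound on the download cost. By (5), the identity $\beta d_s+\gamma c_s=\alpha\rho u_s$ says that the bound passes through $(r_s,\bar D(r_s))$.

For (a), use Lemma 2 with Lebesgue measure and $t=s+1$, for $s=1,\dots,K-1$. Counting measure with $t=1$ gives the segment $[0,r_1]$. The bound $D^*(r)\ge1-r$ covers $r\ge1/\rho$.

For (b), use Lemma 3 with $t=1,\dots,K-1$. Each resulting bound passes through two consecutive corner points.

For (c), use Lemma 2 with counting measure. The error term satisfies

$$\frac{b\Delta}2=\frac{bd}8\le\frac{\beta d}{4t(t-1)}.$$

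So the line through the two corner points remains a lower bound after multiplication by $4t(t-1)/(4t(t-1)+1)=1-(2t-1)^{-2}$.

Theorem 1 supplies the matching upper bounds in (a) and (b). ∎

## VI. Further Examples

### A. $K=4$ Messages, $\rho=2$

Take $t=2$ and counting measure. The weights $(b_m,a_m)$ for $m=2,3,4$ are $(1,1)$, $(\frac53,\frac53)$ and $(\frac52,\frac{35}{12})$. With $\Delta=0$, inequality (16) reads $20d+18c\ge17g$. Therefore

$$10D^*_{\rm lin}(r)+26r\ge17.$$

This is the line through $(\frac18,\frac{11}8)$ and $(\frac13,\frac56)$. It applies to two non-colluding databases, and equally to $2T$ databases under $T$-collusion.

### B. $K=5$ Messages, $N=2$ Databases

This is the smallest case in which [8] leaves a corner point open. At $r_2=3/14$, its bounds are $31/28$ and $8/7$. Theorem 2(a) shows that the optimum is $8/7$, for arbitrary answers.

## VII. Gap Analysis

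We prove Corollary 1. Put $p=\nu/\rho$. From (5),

$$\frac{r_s}{1-r_s}=\frac{\Pr[\mathrm{Bin}(K-2,p)=s-1]}{\rho\,\Pr[\mathrm{Bin}(K-1,p)\ge s]}.$$

Take $s=\lceil pK/2\rceil$. Then $r_s$ is exponentially small in $K$.

The curve $\bar D=D^*_{\rm lin}$ is convex by memory-sharing, and (5) shows that its initial slope is $-K$. Both $D^*$ and $\bar D$ are nonincreasing, and they agree at $r_s$. So the gap on $[0,r_s]$ is at most $\bar D(0)-\bar D(r_s)\le Kr_s$. On $[r_s,1]$, Theorem 2 and $\bar D\le1/p$ bound the gap by $1/(p^3K^2)$. This proves the first claim.

Next, fix $\lambda\in(p,1)$ and let $s=\lfloor\lambda K\rfloor$. In $u_s$ and $d_s$, the ratios of consecutive terms decrease along the sum, and each tends to $q=\nu(1-\lambda)/\lambda<1$. By dominated convergence,

$$\frac{u_s}{\binom{K-1}s}\to\frac1{1-q},\qquad\frac{d_s}{\binom K{s+1}}\to\frac1{1-q}.$$

Hence $r_s\to1-p/\lambda$ and $\bar D(r_s)\to p/\lambda^2$. These limits trace the curve $(1-r)^2/p$ over $0<r<1/\rho$. Monotonicity of $\bar D$ then gives convergence at every such $r$. The cases $r=0$ and $r\ge1/\rho$ follow directly from the definition of $\bar D$. ∎

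For $\rho=N$, this parabola was obtained as an upper bound in [8]. At $N=2$ and $r=1/8$, the limiting bounds of [8] are $44/32$ and $49/32$. The true limit is $49/32$.

## VIII. Comparison of Coded and Uncoded Prefetching

Suppose that a set of bit positions is determined by the queries of $T-1$ databases. Each further database can count how many of these positions it supplied. The expected number of uncached positions in the set therefore cannot depend on the request, although no coalition knows the whole cache.

**Proof of Theorem 3:** Assume $r<1$. Choose a uniformly random message $k$ and a uniformly random set $\mathcal S$ of $T-1$ databases. Let $F$ now be the function of Section V for $A_{\mathcal S}$, and identify sets of positions with coordinate subspaces.

Fix $\tau>0$. Let $X$ be the largest set of positions of $W_k$ that minimizes $L-|X|+\tau F(X)$. Let $B$ be the set of uncached positions of $W_k$, and let $C_n$ be the set supplied by database $n$. The sets $C_n$ are disjoint, so

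$$|B\setminus X|=L-|X|-\sum_{n=1}^N|C_n\setminus X|.$$

Each term on the right is determined by the view of at most $T$ databases. By (2), $\xi=\mathbb E|B\setminus X|$ is the same under every desired index.

First let message $k$ be desired. Fractional subadditivity and (13) give $\mathbb EF(B)\ge(T-1)g/N$. Also, $F(B)\le F(X)+|B\setminus X|$ and $\tau F(X)\le L$. Hence

$$\xi\ge\frac{(T-1)g}N-\frac L\tau.$$

Now let the cyclically next message be desired. Comparing $X$ with $X\cup B$ gives $|B\setminus X|\le\tau F(B)\le\tau G(B)$. By (13), $\mathbb EG(B)\le D-g$. Hence

$$\xi\le\tau(D-g).$$

Combine the two bounds, take $\tau=2N/((T-1)(1-r))$, and let $\epsilon\to0$. ∎

## IX. Conclusion

For per-message linear prefetching from the retrieval databases themselves, we determined the optimal download cost at every corner point, under any collusion pattern other than full collusion. For linear answers we determined the entire tradeoff. The pattern enters these results only through its fractional covering number. Without collusion, uncoded prefetching attains the same values. Once every pair of databases may collude, it can no longer reach the cost $1-r$ for any $r<1$.

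This paper does not settle three questions: the exact value between corner points for nonlinear answers, the exact uncoded tradeoff under collusion, and the effect of nonlinear or cross-message caches.

The numbers $d_s$ also occur as the node sizes of cascade regenerating codes [14]. Those codes were recently shown to be optimal among linear codes [15], and among all codes when $k=d$ [16]. We did not use these results, but a formal correspondence between the two problems might help with nonlinear caches.
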